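# Sharp Pointwise Bounds for the Rank-$k$ Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method builds a rank-$k$ approximation of an $n\times n$ kernel matrix $\mathbf K$ from $l$ of its columns. We determine how much this restriction can cost at individual data points. For every matrix $\mathbf A$ of rank at most $k$ with $0\preceq\mathbf A\preceq\mathbf K$, at most $l$ columns and a suitable core of rank at most $k$ leave a residual in which *every* diagonal entry is at most $\big(\frac{l+1}{l+1-k}\big)^2$ times that of $\mathbf K-\mathbf A$. This factor is optimal for all $1\le k\le l$.

Consequently, the span of $\lceil k/\varepsilon\rceil+k-1$ suitable data points contains a $(1+\varepsilon)$-optimal subspace of dimension at most $k$, for any given monotone, homogeneous function of the distances. This establishes the order $\Theta(k/\varepsilon)$ for $\ell_p$ subspace approximation for all $0<p\le\infty$. Given a factorization of $\mathbf A$, a deterministic exchange algorithm approaches the pointwise bound in time linear in $n$. Without $\mathbf A$, and for fixed finite $p$, adaptive sampling of $O(k\log(2k)+k/\varepsilon^{\max\{1,p/2\}})$ columns yields a span whose best rank-$k$ fit is $(1+\varepsilon)$-optimal in expectation. The choice of core is essential: with the customary truncated core and unweighted columns, the worst-case trace error is $k+1$ times the optimum for every $l\ge k$.

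**Keywords:** low-rank approximation, Nyström method, adaptive sampling, subspace approximation, coresets

## 1. Introduction

Kernel methods often replace a large kernel matrix with a low-rank approximation. The Nyström method forms one from a few columns (Williams and Seeger, 2000). It has two size parameters. The number of columns $l$ is the number of kernel evaluations needed to embed a point, and the rank $k$ is the dimension of the embedding. Kumar et al. (2012) compared fixed, adaptive and ensemble schemes for choosing the columns, measuring each against the best approximation of the same rank. Behind that comparison lies a basic question: how close can $l$ well-chosen columns come to an unrestricted rank-$k$ fit?

Geometrically, a fit is a $k$-dimensional subspace of feature space, and the diagonal of the residual matrix lists the squared distances from the data to that subspace. For the sum of these entries, $\Theta(k/\varepsilon)$ columns are known to give relative error $1+\varepsilon$. A small sum can, however, hide a large error at particular points. For other criteria, such as the sum of the distances or the largest distance, even the order of the number of columns has to our knowledge remained open. For the largest distance, the best bound we know is quadratic in $k$.

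Our main result treats all of these criteria together. Write

$$\rho=\frac{l+1}{l+1-k}.$$

Given a finite set of points and any $k$-dimensional subspace $V$, we find a subspace $V'$ of dimension at most $k$, lying in the span of at most $l$ of the points, such that

$$\operatorname{dist}(\mathbf x,V')\le\rho\,\operatorname{dist}(\mathbf x,V)\qquad\text{for every data point }\mathbf x.\tag{1}$$

The constant cannot be lowered for any pair $(k,l)$. The proof is an exchange algorithm on weighted columns. It uses a potential that gains more than $\log\rho$ when a point violating (1) is inserted, and loses essentially at most $\log\rho$ when a suitable point is deleted.

The exchange algorithm needs the coordinates of the fit that it is to match. We therefore also study adaptive sampling, which needs only the kernel. For every fixed $p<\infty$ and fixed accuracy, we show that $O(k\log(2k))$ sampled columns span a nearly optimal fit for the sum of $p$th powers of the distances. For $p\le2$, the dependence on the accuracy is optimal as well.

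Finally, we show that the usual reduction to rank $k$, which truncates the sampled block of the kernel matrix, admits no such guarantee. In the worst case it gains nothing from additional columns.

Section 2 fixes notation and reviews earlier work. Sections 3 and 4 describe the two selection schemes, and Section 5 contains the theorems and proofs.

## 2. Preliminaries

Let $\mathbf K=\mathbf X^\top\mathbf X\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), and let $\mathbf x_1,\dots,\mathbf x_n$ be the columns of $\mathbf X$. We write $\mathbf P_V$ for the orthogonal projector onto a subspace $V$ and $\mathbf T^+$ for the pseudo-inverse of $\mathbf T$. Vector norms are Euclidean, the matrix inner product is the Frobenius one, and logarithms are natural. Running times count real arithmetic operations. Throughout, $1\le k\le l$ and $0<\varepsilon\le1$.

### 2.1 Nyström Method

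For a set $S$ of at most $l$ indices, let $\mathbf C=\mathbf X^\top\mathbf X_S$ hold the selected columns of $\mathbf K$, and let $\mathbf W=\mathbf X_S^\top\mathbf X_S$. By a *rank-$k$ Nyström approximation* we mean a matrix

$$\widetilde{\mathbf K}=\mathbf C\,\mathbf G(\mathbf G^\top\mathbf W\mathbf G)^+\mathbf G^\top\mathbf C^\top=\mathbf X^\top\mathbf P_{V'}\mathbf X,\qquad V'=\operatorname{range}(\mathbf X_S\mathbf G),\tag{2}$$

where $\mathbf G$ has at most $k$ columns. The factor between $\mathbf C$ and $\mathbf C^\top$ is the *core*. Taking the top $k$ eigenvectors of $\mathbf W$ as $\mathbf G$ gives the approximation $\mathbf C\mathbf W_k^+\mathbf C^\top$ used by Kumar et al. (2012). Here the subscript $k$ denotes the best rank-$k$ approximation. Every subspace of $\operatorname{range}(\mathbf X_S)$ of dimension at most $k$ arises in (2), and

$$(\mathbf K-\widetilde{\mathbf K})_{ii}=\operatorname{dist}(\mathbf x_i,V')^2.$$

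We call $\mathbf A$ a *lower approximation* if $0\preceq\mathbf A\preceq\mathbf K$. Examples are $\mathbf X^\top\mathbf P_V\mathbf X$ for any $V$, the matrix $\mathbf K_k$, and rank-$k$ truncations of convex Nyström ensembles.

If $\mathbf A=\mathbf Z^\top\mathbf Z$ is a lower approximation, then $\boldsymbol\Gamma=\mathbf Z\mathbf X^+$ is a contraction and $\mathbf Z=\boldsymbol\Gamma\mathbf X$. The columns $\mathbf z_i$ of $\mathbf Z$ therefore satisfy

$$\|\mathbf x_i-\boldsymbol\Gamma^\top\mathbf z_i\|^2=\|\mathbf x_i\|^2-2\|\mathbf z_i\|^2+\|\boldsymbol\Gamma^\top\mathbf z_i\|^2\le(\mathbf K-\mathbf A)_{ii}.\tag{3}$$

Our error criteria are functions of the residual diagonal. Since the residual is SPSD, they include its trace norm and its largest absolute entry. They also include

$$L_p(V)=\sum_i\operatorname{dist}(\mathbf x_i,V)^p .$$

The *$\ell_p$ error* is $L_p(V)^{1/p}$, or the largest distance when $p=\infty$. The Frobenius and spectral norms of $\mathbf K-\widetilde{\mathbf K}$ are not of this type, and we make no claim about them. Wang and Zhang (2013) give lower bounds for those norms.

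### 2.2 Related Work

For the trace error $L_2$, volume sampling of $k$ columns gives the factor $k+1$ (Deshpande et al., 2006; Belabbas and Wolfe, 2009). A rank-$k$ fit with factor $1+\varepsilon$ needs $\Omega(k/\varepsilon)$ columns (Deshpande and Vempala, 2006), and $O(k/\varepsilon)$ suffice (Boutsidis et al., 2014). Guruswami and Sinop (2012) obtain the factor $\rho$ for the untruncated approximation $\mathbf C\mathbf W^+\mathbf C^\top$. Wang et al. (2019) obtain relative trace error by truncating that matrix instead of $\mathbf W$.

For other criteria, a subset whose span contains a nearly optimal $k$-dimensional subspace is called a *spanning coreset*. Shyamalkumar and Varadarajan (2012) construct one of size $\widetilde O(k^2/\varepsilon)$, where $\widetilde O$ hides logarithmic factors. Their argument already compares distances point by point. Woodruff and Yasuda (2024) obtain $\widetilde O(k/\varepsilon)$ for $1<p<2$, with weaker bounds at $p=1$ and for $p>2$. Table 1 collects these results.

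| Criterion | Best earlier bound known to us |
|---|---|
| $p=1$ | $\widetilde O(\min\{k^2/\varepsilon,\ k/\varepsilon^2\})$ |
| $1<p<2$ | $\widetilde O(k/\varepsilon)$ |
| $p=2$ | $O(k/\varepsilon)$ |
| $2<p<\infty$ | $\widetilde O(\min\{k^2/\varepsilon,\ k^{p/2}/\varepsilon^{p-1}\})$ |
| $p=\infty$ | $\widetilde O(k^2/\varepsilon)$ |

Table 1: Number of columns whose span contains a $(1+\varepsilon)$-optimal rank-$k$ fit in $\ell_p$ error. Corollary 5 gives $\lceil k/\varepsilon\rceil+k-1$ in every row.

Without access to an optimal subspace, Deshpande and Varadarajan (2007) find $\widetilde O(k^2(k/\varepsilon)^{p+1})$ suitable points by adaptive sampling. The strong coresets of Woodruff and Yasuda (2025) serve the same purpose, and their size grows as $k^{p/2}$ for $p>2$. For $p=2$, adaptive sampling is randomly pivoted Cholesky (Chen et al., 2025), whose untruncated error has a nearly optimal analysis (Epperly, 2026).

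Without the rank constraint on $V'$, inequality (1) follows from a maximal-volume argument, through (7) below. The factor $k+1$ at $l=k$ is classical (Binev et al., 2011), and entrywise bounds for larger maximal-volume sets appear in a recent preprint (arXiv:2612.08098). The new content of (1) is that imposing rank $k$ costs nothing in the worst-case constant.

The closest precedent for our method is the optimal coreset for enclosing balls of Bădoiu and Clarkson (2008). It is an affine analogue of the case $k=1$, and it also alternates insertions with deletions. We combine that pattern with the log-determinant of optimal design (Fedorov, 1972) and a greedy start in the manner of Kumar and Yıldırım (2005).

## 3. Selection by Exchange

Suppose we are given a lower approximation $\mathbf A=\mathbf Z^\top\mathbf Z$, with $\mathbf Z\in\mathbb R^{k\times n}$ of rank $k$, and positive tolerances $b_i\ge(\mathbf K-\mathbf A)_{ii}$. Dividing $\mathbf x_i$ and $\mathbf z_i$ by $\sqrt{b_i}$ changes no span, so we assume that all $b_i=1$.

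Call a weight vector $\mathbf w\ge0$ *admissible* if $\mathbf M=\sum_iw_i\mathbf z_i\mathbf z_i^\top$ is positive definite. Weighted regression of the $\mathbf x_i$ on the $\mathbf z_i$ then defines

$$\mathbf T_w=\Big(\sum_iw_i\mathbf x_i\mathbf z_i^\top\Big)\mathbf M^{-1},\qquad d_i=\|\mathbf x_i-\mathbf T_w\mathbf z_i\|^2,\qquad\tau_i=\mathbf z_i^\top\mathbf M^{-1}\mathbf z_i.$$

Put $|\mathbf w|=\sum_iw_i$. By (3),

$$f(\mathbf w):=\sum_iw_id_i=\min_{\mathbf T}\sum_iw_i\|\mathbf x_i-\mathbf T\mathbf z_i\|^2\le|\mathbf w|.\tag{4}$$

If $S$ is the support of $\mathbf w$, then $\mathbf T_w=\mathbf X_S\mathbf G$ with $\mathbf G=\operatorname{diag}(\mathbf w_S)\mathbf Z_S^\top\mathbf M^{-1}$. Writing $\mathbf C_{(i)}$ for the $i$th row of $\mathbf C$, we have

$$d_i=\mathbf K_{ii}-2\mathbf C_{(i)}\mathbf G\mathbf z_i+\mathbf z_i^\top\mathbf G^\top\mathbf W\mathbf G\mathbf z_i.$$

Thus only the diagonal and the selected columns of $\mathbf K$ are needed. Figure 1 gives the algorithm.

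> EXCHANGE$(\mathbf K,\mathbf Z,l,\delta)$
>
> 1. Set $\eta=\delta/(8\rho)$. Run Gram–Schmidt on the $\mathbf z_i$, always pivoting on the longest residual. Give weight $1/\rho$ to the $k$ pivots and weight $0$ to all other indices.
> 2. If $d_i\le e^\delta\rho^2$ for all $i$, return $S$ and $\mathbf G$.
> 3. *Insert.* Choose $i$ with $d_i>e^\delta\rho^2$ and add $(d_i/\rho-1)/\tau_i$ to $w_i$.
> 4. While $|S|=l+1$:
>    - *Rescale.* Multiply $\mathbf w$ by $k/(\rho|\mathbf w|-f(\mathbf w))$.
>    - Choose $j\in S$ minimizing $w_j^2\tau_j$.
>    - If $w_j(\tau_j+d_j-\rho)\le\eta$, *delete*: set $w_j=0$.
>    - Otherwise *raise*: multiply $w_j$ by $1+\eta/2$.
> 5. Go to step 2.

Figure 1: The exchange algorithm, with accuracy $0<\delta\le1$. All derived quantities refer to the current weights.

## 4. Adaptive Sampling

When no reference fit is available, we use the sampling rule of Deshpande and Varadarajan (2007), one column at a time. Fix $0<p<\infty$ and start from $U_0=\{0\}$. Given $U_t$, put $Y_t=L_p(U_t)$ and draw an index $j$ with probability

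$$\operatorname{dist}(\mathbf x_j,U_t)^p/Y_t.$$

Then set $U_{t+1}=U_t+\operatorname{span}(\mathbf x_j)$. If $Y_t=0$, set $U_{t+1}=U_t$.

The squared distances form the diagonal of a partial Cholesky residual. Hence $l$ steps read only the diagonal and at most $l$ columns of $\mathbf K$, and take $O(nl^2)$ operations.

This scheme selects the columns and leaves the core to be chosen. The best core comes from a singular value decomposition when $p=2$. For other $p\ge1$, optimal subspace fitting is NP-hard in general (Clarkson and Woodruff, 2015; Guruswami et al., 2016). Our guarantee concerns the best core for the sampled columns.

## 5. Theoretical Analysis

We first prove the pointwise bound, then show that it is sharp, and finally analyze adaptive sampling.

### 5.1 Pointwise Bound

In the setting of Section 3, define for admissible $\mathbf w$ the potential

$$\Psi(\mathbf w)=\log\det\mathbf M+f(\mathbf w)-\rho|\mathbf w|.$$

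**Lemma 1** *Let $\mathbf w$ be admissible, and suppose $\theta\ge-w_i$ and $1+\theta\tau_i>0$. Adding $\theta$ to $w_i$ preserves admissibility and changes $\Psi$ by*

$$\log(1+\theta\tau_i)+\frac{\theta d_i}{1+\theta\tau_i}-\rho\theta.\tag{5}$$

*In particular, an insertion is well defined and increases $\Psi$ by exactly $\log(d_i/\rho)$.*

**Proof** The matrix $\mathbf M+\theta\mathbf z_i\mathbf z_i^\top$ is positive definite, with determinant $(1+\theta\tau_i)\det\mathbf M$. Put $\mathbf g=\mathbf x_i-\mathbf T_w\mathbf z_i$. Substituting $\mathbf T=\mathbf T_w+\mathbf D$ in (4) shows that $f$ changes by

$$\min_{\mathbf D}\big[\operatorname{tr}(\mathbf D\mathbf M\mathbf D^\top)+\theta\|\mathbf g-\mathbf D\mathbf z_i\|^2\big]=\theta d_i-\theta^2d_i\,\mathbf z_i^\top(\mathbf M+\theta\mathbf z_i\mathbf z_i^\top)^{-1}\mathbf z_i=\frac{\theta d_i}{1+\theta\tau_i}.$$

This proves (5).

If $\mathbf z_i=0$, then $d_i=\|\mathbf x_i\|^2\le1$ by (3). An inserted index therefore has $\tau_i>0$. Its step satisfies $1+\theta\tau_i=d_i/\rho$, so the last two terms of (5) cancel. ■

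**Lemma 2** *Consider one pass through step 4, starting from admissible weights. Rescaling does not decrease $\Psi$. A deletion preserves admissibility and decreases $\Psi$ by at most $\log\rho+\delta/2$. A raise increases $\Psi$ by at least $\eta^2/8$.*

**Proof** For $\alpha>0$,

$$\Psi(\alpha\mathbf w)=\log\det\mathbf M+k\log\alpha-\alpha\big(\rho|\mathbf w|-f(\mathbf w)\big).$$

The last bracket is positive by (4), and rescaling uses the maximizing $\alpha$. Afterwards,

$$k=\rho|\mathbf w|-f(\mathbf w)\ge(\rho-1)|\mathbf w|,$$

so $\rho|\mathbf w|\le k\rho/(\rho-1)=l+1$.

The leverages $w_i\tau_i$ lie in $[0,1]$ and sum to $k$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in S}\sqrt{(w_i\tau_i)(\rho w_i)}\le\sqrt{k(l+1)}.$$

The sum has $l+1$ terms, and $j$ indexes the smallest. With $h=w_j\tau_j$ and $s=\rho w_j$, this gives

$$sh\le\frac k{l+1}=1-\frac1\rho.\tag{6}$$

Let $\xi=w_j(\tau_j+d_j-\rho)$, so that $w_jd_j=\xi+s-h$.

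*Deletion.* Here $\xi\le\eta$. Since $w_jd_j\ge0$, we have $h\le s+\eta$. Hence $h^2\le sh+\eta\le1-1/(2\rho)$, and so $1-h\ge1/(4\rho)$. Lemma 1 applies with $\theta=-w_j$, and the change in $\Psi$ is

$$\log(1-h)+\frac{h-sh-\xi}{1-h}.$$

Apply $\log y\ge1-1/y$ at $y=\rho(1-h)$, and then (6). The change is at least

$$-\log\rho+\frac{1-1/\rho-sh-\xi}{1-h}\ \ge\ -\log\rho-4\rho\eta\ =\ -\log\rho-\frac\delta2.$$

*Raise.* Here $\xi>\eta$. Put $u=\eta/2$ and apply Lemma 1 with $\theta=uw_j$. Since $\log(1+uh)\ge uh/(1+uh)$, the change in $\Psi$ is at least

$$\frac{u(\xi+s)}{1+uh}-us=\frac{u(\xi-ush)}{1+uh}\ge\frac{\eta^2}8.\qquad■$$

**Theorem 3** *Let $\mathbf A=\mathbf Z^\top\mathbf Z$ be a lower approximation with $\mathbf Z\in\mathbb R^{k\times n}$ of rank $k$. Let $b_i\ge(\mathbf K-\mathbf A)_{ii}$ be positive, and let $0<\delta\le1$. Then EXCHANGE returns a rank-$k$ Nyström approximation on at most $l$ columns such that*

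$$(\mathbf K-\widetilde{\mathbf K})_{ii}\le e^\delta\rho^2b_i\qquad\text{for all }i.$$

*It reads the diagonal and at most $k+2k\delta^{-1}\log(l+1)$ columns of $\mathbf K$. It uses $O(nlk^2\delta^{-1}\log(l+1))+\operatorname{poly}(l,1/\delta)$ operations.*

**Proof** Normalize to $b_i=1$. Let $\mathbf q_1,\dots,\mathbf q_k$ be the orthonormal vectors produced in step 1, let $\gamma_1,\dots,\gamma_k$ be the pivot lengths, and put $\gamma=\prod_t\gamma_t^2$. The initial weights $\mathbf w^0$ are admissible, and the regression interpolates on their support. Thus

$$\Psi(\mathbf w^0)=\log\gamma-k\log\rho-k.$$

Pivoting ensures $|\langle\mathbf q_t,\mathbf z_i\rangle|\le\gamma_t$ for all $t$ and $i$. For every admissible $\mathbf w$, Hadamard's inequality gives $\det\mathbf M\le\prod_t\mathbf q_t^\top\mathbf M\mathbf q_t\le\gamma|\mathbf w|^k$. Together with (4), this yields

$$\Psi(\mathbf w)\le\log\gamma+k\log|\mathbf w|-(\rho-1)|\mathbf w|\le\log\gamma+k\log\frac k{\rho-1}-k.$$

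Hence $\Psi(\mathbf w)-\Psi(\mathbf w^0)\le k\log(l+1)$.

Each insertion gains more than $\log\rho+\delta$, and there are never more deletions than insertions. After $I$ insertions and $R$ raises, Lemmas 1 and 2 therefore give

$$I\delta/2+R\eta^2/8\le k\log(l+1).$$

Every pass through step 4 ends in a deletion or a raise, so the algorithm terminates. At termination $|S|\le l$, and $V'=\operatorname{range}(\mathbf T_w)$ satisfies $\operatorname{dist}(\mathbf x_i,V')^2\le d_i\le e^\delta\rho^2$.

New columns are needed only for the initial pivots and for insertions. Step 1 costs $O(nk^2)$, each execution of step 2 costs $O(nlk)$, and each pass through step 4 costs $O(l^2k)$. The stated counts follow. ■

Letting the slack tend to zero gives the main result.

**Theorem 4** *Let $\mathbf K$ be SPSD, let $1\le k\le l$, and let $\mathbf A$ have rank at most $k$ and satisfy $0\preceq\mathbf A\preceq\mathbf K$. There is a rank-$k$ Nyström approximation on at most $l$ columns with*

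$$(\mathbf K-\widetilde{\mathbf K})_{ii}\le\Big(\frac{l+1}{l+1-k}\Big)^2(\mathbf K-\mathbf A)_{ii}\qquad\text{for all }i.$$

*In particular, (1) holds for every subspace $V$ of dimension at most $k$.*

**Proof** If $\mathbf A=0$, take $\widetilde{\mathbf K}=0$. Otherwise we may assume $\operatorname{rank}\mathbf A=k$, because $\rho$ increases with $k$.

Apply Theorem 3 with $b_i=(\mathbf K-\mathbf A)_{ii}+\delta$, and let $\delta\to0$. Along a subsequence, the set $S$ is constant and the projectors $\mathbf P_{V'}$ converge. The limit projects onto a subspace of $\operatorname{range}(\mathbf X_S)$ of dimension at most $k$, and it satisfies all the inequalities. For (1), take $\mathbf A=\mathbf X^\top\mathbf P_V\mathbf X$. ■

**Corollary 5** *Let the error of a subspace be any function of the $n$ distances that is nondecreasing in each distance and positively homogeneous of degree one. For every $V$ of dimension at most $k$, some set of at most $\lceil k/\varepsilon\rceil+k-1$ data points has in its span a subspace of dimension at most $k$ whose error is at most $1+\varepsilon$ times that of $V$.*

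**Proof** This value of $l$ gives $\rho\le1+\varepsilon$ in (1). ■

The corollary covers every $\ell_p$ error, errors that discard a fixed number of outliers, quantiles of the distances, and the largest average distance over a family of groups. For a given $V$, the same columns and core serve all of these criteria.

### 5.2 Lower Bounds

The next theorem shows that the constant in Theorem 4 is exact, already for the largest entry of the residual. It also shows that the count in Corollary 5 has the right order for every $\ell_p$ error. Both parts hold even if the full span of the selected points may be used. Part (b) uses the familiar example for $p=2$ (Deshpande and Vempala, 2006; Boutsidis et al., 2014).

**Theorem 6** *Let $1\le k\le l$ and $\zeta>0$.*

*(a) There is a positive definite $\mathbf K$ with constant diagonal such that every choice of at most $l$ columns satisfies*

$$\max_i(\mathbf K-\mathbf C\mathbf W^+\mathbf C^\top)_{ii}\ge(\rho^2-\zeta)\max_i(\mathbf K-\mathbf K_k)_{ii},$$

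*and the last maximum is positive.*

*(b) For each $0<p<\infty$, there is a data set on which the span of any $l$ points has $\ell_p$ error at least $\sqrt{1+k/l}-\zeta$ times the optimal rank-$k$ error, which is positive.*

*Consequently, for every $0<p\le\infty$, the worst-case number of columns needed for the factor $1+\varepsilon$ is at least $k/(3\varepsilon)$. For $p=\infty$ it is exactly $\lceil k/\varepsilon\rceil+k-1$.*

**Proof** (a) By the Schur–Horn theorem, there is an orthogonal projector $\mathbf P$ on $\mathbb R^{l+1}$ of rank $l+1-k$ whose diagonal entries all equal $1/\rho$. Take $\mathbf K=\mathbf P+\lambda(\mathbf I-\mathbf P)$ with $\lambda>1$, so that $\mathbf K-\mathbf K_k=\mathbf P$. Every selection omits some index $i$, and the residual there is at least

$$\frac1{(\mathbf K^{-1})_{ii}}=\frac1{1/\rho+(1-1/\rho)/\lambda}.$$

This tends to $\rho=\rho^2\cdot(1/\rho)$ as $\lambda\to\infty$.

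(b) Take the $km$ points $\sqrt\lambda\,\mathbf f_a+\mathbf e_{a,i}$, with $a\le k$ and $i\le m$, where all the vectors $\mathbf f_a$ and $\mathbf e_{a,i}$ are orthonormal. The span of the $\mathbf f_a$ has $L_p=km$.

If $l_a$ points are selected from group $a$, each remaining point of that group has squared residual

$$1+\lambda-\frac{\lambda^2l_a}{1+\lambda l_a}=1+\frac1{l_a+1/\lambda}.$$

The function $u\mapsto(1+1/u)^{p/2}$ is decreasing and log-convex, hence convex. The selected span therefore has

$$L_p\ge(m-l)\,k\Big(1+\frac1{l/k+1/\lambda}\Big)^{p/2}.$$

Let $m,\lambda\to\infty$.

For the consequences, $\sqrt{1+k/l}\le1+\varepsilon$ implies $l\ge k/(3\varepsilon)$. Also, $\rho\le1+\varepsilon$ is equivalent to $l\ge\lceil k/\varepsilon\rceil+k-1$. Fewer than $k$ columns give no finite factor on data of rank $k$. ■

We next show why the core in (2) must be allowed to differ from $\mathbf W_k^+$.

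**Theorem 7** *For all $1\le k\le l$ and $\zeta>0$, there is an SPSD matrix $\mathbf K$ of rank $k+1$ such that every choice of at most $l$ unweighted columns satisfies*

$$\operatorname{tr}(\mathbf K-\mathbf C\mathbf W_k^+\mathbf C^\top)\ge(k+1-\zeta)\operatorname{tr}(\mathbf K-\mathbf K_k).$$

**Proof** For $0<\alpha<1$, let $\mathbf u_0,\dots,\mathbf u_k$ be the columns of $\mathbf B=\mathbf I-\frac{1-\alpha}{k+1}\mathbf 1\mathbf 1^\top$. Each has norm at most one, and its squared distance from the span of the others is

$$\beta=\frac1{(\mathbf B^{-2})_{ii}}=\frac{(k+1)\alpha^2}{1+k\alpha^2}.$$

Let $\mathbf X$ contain $m^i$ copies of $m^{-i/2}\mathbf u_i$ for each $i$. Then $\mathbf X\mathbf X^\top=\mathbf B^2$, so $\operatorname{tr}(\mathbf K-\mathbf K_k)=\alpha^2$.

The core $\mathbf W_k^+$ corresponds to projection onto the leading left singular vectors of $\mathbf X_S$. If $S$ misses one of the $k+1$ directions, the error is at least $\beta$.

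Otherwise the projection is onto $\mathbf q^\perp$, where $\mathbf q$ is a unit eigenvector for the least eigenvalue of $\mathbf X_S\mathbf X_S^\top$. Let $\mathbf q_0$ be a unit normal to $\mathbf u_0,\dots,\mathbf u_{k-1}$. Testing with $\mathbf q_0$ shows that the least eigenvalue is at most $lm^{-k}$. Hence $\langle\mathbf q,\mathbf u_i\rangle^2\le l/m$ for all $i<k$.

As $m\to\infty$, the vector $\mathbf q$ therefore approaches $\pm\mathbf q_0$, uniformly in $S$. The error is at least $\langle\mathbf q,\mathbf u_k\rangle^2$, which tends to $\beta$. Choose $\alpha$ small and then $m$ large. ■

Volume sampling attains the factor $k+1$ with $k$ columns. With the truncated core and $n$ unrestricted, the worst-case factor for the best selection of at most $l$ columns is thus exactly $k+1$. With a free core, Theorem 4 bounds it by $\rho^2$, which tends to one as $l/k$ grows.

### 5.3 Adaptive Sampling

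Assume $\mathbf K\ne0$. Let $V_*$ minimize $L_p$ among subspaces of dimension at most $k$, and write $L_*=L_p(V_*)$ and $r_i=\operatorname{dist}(\mathbf x_i,V_*)$. For a subspace $U$ and a set $I$ of indices, define

$$F_I(U)=\min_{V'\subseteq U,\ \dim V'\le k}\ \sum_{i\in I}\operatorname{dist}(\mathbf x_i,V')^p.$$

We omit $I$ when it contains all indices.

The first lemma shows that the sampled span soon reaches a constant factor. It follows Deshpande and Vempala (2006) and Deshpande and Varadarajan (2007) in comparing adaptive sampling with volume sampling. For sharper estimates at $p=2$, see Epperly (2026).

**Lemma 8** *For $t_0=\lceil4k\log(ek)\rceil$, we have $\mathbb E\,Y_{t_0}\le e^{p+1}L_*$.*

**Proof** For an ordered tuple $J=(j_1,\dots,j_t)$, let $\operatorname{vol}(J)$ be the volume of the parallelepiped spanned by its points. Let $\Omega_t=\sum_J\operatorname{vol}(J)^p$, with $\Omega_0=1$. If $\dim V\le d<t$, then

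$$\operatorname{vol}(J)\le\frac1{t-d}\sum_{u=1}^t\operatorname{dist}(\mathbf x_{j_u},V)\operatorname{vol}(J_{-u}),\tag{7}$$

where $J_{-u}$ omits position $u$. To see this, assume $\operatorname{vol}(J)>0$ and let $(\mathbf x_u^*)$ be the dual basis of the tuple in its span $E$. Then $\|\mathbf x_u^*\|=\operatorname{vol}(J_{-u})/\operatorname{vol}(J)$, and

$$t-d\le\operatorname{tr}\big((\mathbf I-\mathbf P_V)\mathbf P_E\big)=\sum_u\langle\mathbf x_u^*,(\mathbf I-\mathbf P_V)\mathbf x_{j_u}\rangle.$$

The Cauchy–Schwarz inequality gives (7).

Iterating (7) bounds $\operatorname{vol}(J)$ by a sum of $\binom td$ terms. Each term is the volume of a subtuple of length $d$ times the distances of the other points from $V$. Taking $p$th powers and summing over $J$ gives

$$\Omega_t\le\binom td^{p+1}\Omega_d\,L_p(V)^{t-d}.\tag{8}$$

Apply (8) with $(t,d,V)=(s+1,s,U_s)$ for each $s<k$. On every sample path, this gives $\Omega_k\le(k!)^{p+1}\prod_{s<k}Y_s$.

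A tuple of positive volume is drawn with probability $\operatorname{vol}(J)^p/\prod_{s<t}Y_s$, and $Y_s$ is nonincreasing. Let $t>k$. If $\Omega_k=0$, then $Y_t=0$. Otherwise, using (8) with $V=V_*$,

$$\mathbb E\,Y_t^{\,t-k}\le\mathbb E\prod_{s=k}^{t-1}Y_s\le(k!)^{p+1}\frac{\Omega_t}{\Omega_k}\le t^{k(p+1)}L_*^{\,t-k}.$$

At $t=t_0$ we have $k\log t\le2k\log(ek)\le t-k$. Jensen's inequality completes the proof. ■

For $p\le2$, we reduce to a weighted squared error and use the one-step residual identity for randomly pivoted Cholesky (Chen et al., 2025).

**Lemma 9** *Let $0<p\le2$, $\kappa>0$ and $t\ge1$. Condition on the first $s$ steps, put $\sigma_i=\operatorname{dist}(\mathbf x_i,U_s)$, and fix a set $I$. Then*

$$\mathbb E\,F_I(U_{s+t})\le\sum_{i\in I}\max\{r_i,\kappa\sigma_i\}^p+\kappa^{p-2}\,\frac{kY_s}t.$$

**Proof** Choose numbers $m_i>\max\{r_i,\kappa\sigma_i\}$. Let $\widehat{\mathbf X}$ have columns $m_i^{p/2-1}\mathbf x_i$ for $i\in I$. For the current span $U\supseteq U_s$, put $\mathbf R=\widehat{\mathbf X}^\top(\mathbf I-\mathbf P_U)\widehat{\mathbf X}$, and let $\Lambda=\kappa^{p-2}Y_s$. We claim that after $t$ steps

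$$\mathbb E\,\mathbf v^\top\mathbf R\mathbf v\le\Lambda/t\qquad\text{for every fixed unit vector }\mathbf v.$$

This is trivial if $Y_s=0$. Otherwise, since $\operatorname{dist}(\mathbf x_j,U)\le m_j/\kappa$ and $p\le2$, each $j\in I$ is drawn with probability at least $\mathbf R_{jj}/\Lambda$. Drawing $j$ lowers $\phi=\mathbf v^\top\mathbf R\mathbf v$ by $(\mathbf R\mathbf v)_j^2/\mathbf R_{jj}$, and no draw raises it. The expected decrease is thus at least $\|\mathbf R\mathbf v\|^2/\Lambda\ge\phi^2/\Lambda$. By Jensen's inequality, $1/\mathbb E\phi$ grows by at least $1/\Lambda$ per step, which proves the claim.

Let $\boldsymbol\Pi$ project onto the top $\min\{k,|I|\}$ right singular vectors of $\widehat{\mathbf X}$. Take $U=U_{s+t}$ and $V'=\operatorname{range}(\mathbf P_U\widehat{\mathbf X}\boldsymbol\Pi)$. Then

$$\sum_{i\in I}m_i^{p-2}\operatorname{dist}(\mathbf x_i,V')^2\le\|\widehat{\mathbf X}-\mathbf P_U\widehat{\mathbf X}\boldsymbol\Pi\|_F^2=\|\widehat{\mathbf X}(\mathbf I-\boldsymbol\Pi)\|_F^2+\operatorname{tr}(\boldsymbol\Pi\mathbf R).$$

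By optimality of the singular vectors, the first term is at most $\sum_Im_i^{p-2}r_i^2\le\sum_Im_i^p$. The second has expectation at most $k\Lambda/t$.

Concavity gives $y^p\le(1-\frac p2)m_i^p+\frac p2m_i^{p-2}y^2$ for all $y\ge0$. Hence $\mathbb EF_I(U)\le\sum_Im_i^p+k\Lambda/t$. Let each $m_i$ decrease to its lower limit. ■

For $p>2$, we fix the coordinates of the optimal fit, which makes the problem convex. Replace $V_*$ by the span of the projected data, which changes no $r_i$. Let the columns of $\mathbf T_*$ be an orthonormal basis of $V_*$. The vectors $\mathbf z_i=\mathbf T_*^\top\mathbf x_i$ then span their ambient space. Put

$$\Phi(\mathbf T)=\sum_i\|\mathbf x_i-\mathbf T\mathbf z_i\|^p,\qquad\Phi_t=\min_{\operatorname{range}\mathbf T\subseteq U_t}\Phi(\mathbf T),\qquad\Delta_t=\Phi_t-L_*.$$

Then $\Phi(\mathbf T_*)=L_*\le F(U_t)\le\Phi_t$ and $Y_t\le\Phi_t$. The next proof uses a vector form of the residual problem of Adil et al. (2019).

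**Lemma 10** *For $p>2$, there is $c_p>0$ depending only on $p$ such that, whenever $\Delta_t>0$,*

$$\mathbb E[\Delta_{t+1}\mid U_t]\le\Delta_t-\frac{c_p}k\cdot\frac{\Delta_t^{1+p/2}}{\Phi_t^{p/2}}.$$

**Proof** Let $\mathbf T$ attain $\Phi_t$. Put $\mathbf g_i=\mathbf x_i-\mathbf T\mathbf z_i$ and $\mathbf y_i=(\mathbf I-\mathbf P_{U_t})\mathbf x_i=(\mathbf I-\mathbf P_{U_t})\mathbf g_i$. Optimality within $U_t$ gives

$$\mathbf H:=\sum_i\|\mathbf g_i\|^{p-2}\mathbf g_i\mathbf z_i^\top=\sum_i\|\mathbf g_i\|^{p-2}\mathbf y_i\mathbf z_i^\top.$$

Let $Q(\mathbf D)=\sum_i\big(\|\mathbf g_i\|^{p-2}\|\mathbf D\mathbf z_i\|^2+\|\mathbf D\mathbf z_i\|^p\big)$. There are constants $0<a\le1\le b$, depending only on $p$, such that for all $\mathbf D$,

$$aQ(\mathbf D)\le\Phi(\mathbf T+\mathbf D)-\Phi(\mathbf T)+p\langle\mathbf H,\mathbf D\rangle\le bQ(\mathbf D).\tag{9}$$

Indeed, the Hessian of $\|\cdot\|^p$ at $\mathbf y$ lies between $p\|\mathbf y\|^{p-2}\mathbf I$ and $p(p-1)\|\mathbf y\|^{p-2}\mathbf I$. The integral $\int_0^1(1-u)\|\mathbf g-u\mathbf v\|^{p-2}du$ is comparable to $\|\mathbf g\|^{p-2}+\|\mathbf v\|^{p-2}$, by homogeneity and compactness in a plane containing $\mathbf g$ and $\mathbf v$. Taylor's formula gives (9).

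Now let $\mathbf D$ maximize

$$J(\mathbf D)=\langle\mathbf H,\mathbf D\rangle-\sum_i\Big(\tfrac12\|\mathbf g_i\|^{p-2}\|\mathbf D\mathbf z_i\|^2+\tfrac1p\|\mathbf D\mathbf z_i\|^p\Big).$$

A maximizer exists because the $\mathbf z_i$ span. Put $\mathbf v_i=\mathbf D\mathbf z_i$ and $\omega_i=\|\mathbf g_i\|^{p-2}+\|\mathbf v_i\|^{p-2}$. Stationarity gives $\mathbf H=\sum_i\omega_i\mathbf v_i\mathbf z_i^\top$. Hence

$$\mathbf N:=\mathbf H\mathbf D^\top=\sum_i\omega_i\mathbf v_i\mathbf v_i^\top$$

is SPSD of rank at most $k$. Let $\nu=\operatorname{tr}\mathbf N=\langle\mathbf H,\mathbf D\rangle$.

For $\mathbf D_*=\mathbf T_*-\mathbf T$, inequality (9) gives $p\langle\mathbf H,\mathbf D_*\rangle\ge\Delta_t+aQ(\mathbf D_*)$. Therefore

$$\nu\ge J(\mathbf D)\ge J\big(\tfrac ap\mathbf D_*\big)\ge\tfrac ap\langle\mathbf H,\mathbf D_*\rangle-\tfrac{a^2}{p^2}Q(\mathbf D_*)\ge\tfrac a{p^2}\Delta_t.\tag{10}$$

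In particular $\mathbf H\ne0$, so $Y_t>0$.

Drawing $j$ adds the direction $\mathbf q=\mathbf y_j/\|\mathbf y_j\|$, which makes $\mathbf T+b^{-1}\mathbf q\mathbf q^\top\mathbf D$ feasible. We have

$$\langle\mathbf H,\mathbf q\mathbf q^\top\mathbf D\rangle=\mathbf q^\top\mathbf N\mathbf q,\qquad Q(b^{-1}\mathbf q\mathbf q^\top\mathbf D)\le b^{-2}\mathbf q^\top\mathbf N\mathbf q.$$

By (9), this step lowers $\Phi$ by at least $\mathbf q^\top\mathbf N\mathbf q/b$. Since $Y_t\le\Phi_t$, the expected decrease is at least

$$\frac\Xi{b\,\Phi_t},\qquad\text{where}\quad\Xi=\sum_j\|\mathbf y_j\|^{p-2}\,\mathbf y_j^\top\mathbf N\mathbf y_j.\tag{11}$$

To bound $\Xi$, write $\nu=\sum_j\|\mathbf g_j\|^{p-2}\langle\mathbf y_j,\mathbf v_j\rangle$ and set $\theta=\frac12\sqrt{\nu/\Phi_t}$. By the Cauchy–Schwarz inequality, the indices with $\|\mathbf y_j\|\le\theta\|\mathbf g_j\|$ contribute at most $\theta\sqrt{\Phi_t\nu}=\nu/2$. The other indices contribute at least $\nu/2$, and they satisfy $\|\mathbf g_j\|^{p-2}\le\theta^{2-p}\|\mathbf y_j\|^{p-2}$.

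Each $\mathbf v_j$ lies in the range of $\mathbf N$, so $\langle\mathbf y_j,\mathbf v_j\rangle^2\le(\mathbf y_j^\top\mathbf N\mathbf y_j)(\mathbf v_j^\top\mathbf N^+\mathbf v_j)$. Another application of Cauchy–Schwarz gives

$$\frac{\nu^2}4\le\theta^{2-p}\,\Xi\sum_j\omega_j\mathbf v_j^\top\mathbf N^+\mathbf v_j=\theta^{2-p}\,\Xi\operatorname{rank}\mathbf N\le\theta^{2-p}\,\Xi\,k.$$

Thus $\Xi\ge2^{-p}\nu^{1+p/2}\Phi_t^{1-p/2}/k$. Combining this with (10) and (11) proves the lemma. ■

**Theorem 11** *For every $0<p<\infty$, there is a constant $C_p$ with the following property. For every SPSD $\mathbf K$, every $k\ge1$ and every $0<\varepsilon\le1$, adaptive sampling with*

$$l\ge C_p\,k\big(\log(2k)+\varepsilon^{-\max\{1,p/2\}}\big)$$

*steps satisfies $\mathbb E\,F(U_l)\le(1+\varepsilon)L_*$.*

**Proof** Take $t_0$ from Lemma 8 and put $\bar Y=\mathbb EY_{t_0}\le e^{p+1}L_*$. Since $F(U_l)$ is nonincreasing in $l$, it suffices to reach the bound within the stated number of steps.

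*Case $p\le2$.* Set $\kappa=4^{-1/p}$ and $c=\kappa^{p-2}\ge1$. Define

$$I_t=\{i:r_i<\kappa\operatorname{dist}(\mathbf x_i,U_{t_0+t})\},\qquad B_t=\sum_{i\in I_t}\operatorname{dist}(\mathbf x_i,U_{t_0+t})^p.$$

Since $I_{2t}\subseteq I_t$, we have $B_{2t}\le F_{I_t}(U_{t_0+2t})$. Lemma 9, with $s=t_0+t$ and $I=I_t$, gives

$$\mathbb EB_{2t}\le\tfrac14\mathbb EB_t+ck\bar Y/t.$$

As $\mathbb EB_1\le\bar Y$, induction gives $\mathbb EB_t\le4ck\bar Y/t$ whenever $t$ is a power of two. Applying Lemma 9 once more, now to all indices, we obtain

$$\mathbb EF(U_{t_0+2t})\le L_*+\tfrac14\mathbb EB_t+ck\bar Y/t\le L_*+2ck\bar Y/t.$$

A power of two $t=O_p(k/\varepsilon)$ suffices.

*Case $p>2$.* Condition on $U_{t_0}$. If $\Phi_{t_0}=0$, all later gaps vanish. Otherwise put $u_t=\mathbb E[\Delta_{t_0+t}\mid U_{t_0}]/\Phi_{t_0}$. Lemma 10, the monotonicity of $\Phi_t$ and Jensen's inequality give

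$$u_{t+1}\le u_t-(c_p/k)\,u_t^{1+p/2}.$$

So $u_t^{-p/2}$ grows by at least $c_p/k$ per step, and $u_t\le(k/(c_pt))^{2/p}$.

The feasible matrix $\mathbf P_{U_{t_0}}\mathbf T_*$ leaves at point $i$ a residual of norm at most $\operatorname{dist}(\mathbf x_i,U_{t_0})+r_i$. Hence $\Phi_{t_0}\le2^p(Y_{t_0}+L_*)$. Taking expectations,

$$\mathbb EF(U_{t_0+t})\le L_*+2^p(e^{p+1}+1)\Big(\frac k{c_pt}\Big)^{2/p}L_*.$$

A value $t=O_p(k\varepsilon^{-p/2})$ suffices. ■

For $p\le2$ and $\varepsilon\le1/\log(2k)$, Theorem 6(b) shows that this number of columns is optimal among all selection rules, up to a constant depending on $p$.

## 6. Conclusion

Any rank-$k$ fit in feature space can be matched at every data point, within the factor $(l+1)/(l+1-k)$ in distance, by a fit of no larger rank built from at most $l$ columns. The factor is exact, and it gives the order $\Theta(k/\varepsilon)$ for spanning coresets under every $\ell_p$ error. Weighted regression supplies a suitable core, whereas truncating the unweighted sampled block does not. When no fit is given, adaptive sampling finds suitable columns with nearly linear dependence on $k$ for every fixed finite $p$. We do not know whether $O_p(k/\varepsilon)$ such columns can be found in polynomial time for $p>2$ without a reference fit.
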